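# ON THE ADMISSIBLE SENSITIVITY OF THE WINDOW WIDTH TO THE SAMPLE IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract*

We ask when a consistent estimate of the optimal window width, with negligible large deviations, gives the optimal mean integrated square error. The density on $R^p$ has continuous, bounded, square integrable derivatives of order $s$, and the kernel is a bounded product kernel of order $s$. No continuity of the kernel is needed if the width is a Lipschitz function of the sample with constant $\exp O(n^{p/(2s+p)})$. This covers the plug-in rule with a smooth pilot kernel. A lower bound, valid for every such kernel with compact support and every such density with finite mean, shows that this order cannot be increased. For widths of unrestricted sensitivity, a weighted $L_2$ modulus of continuity $o((\log 1/\delta)^{-s/(2s+p)})$ of the kernel suffices, and $o$ cannot be replaced by $O$. The order of the worst loss between these two cases is also found.

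*Key words and phrases*: Kernel estimate; random window width; plug-in rule; mean integrated square error; empirical characteristic function; lower bound.

*AMS subject classification*: 62G07, 62G20.

**1.** Let $X_1,\dots,X_n$ be a sample from a distribution $P$ on $R^p$ with density $f$, and let $P_n$ be the empirical measure. For a kernel $K(x)=\prod_{j=1}^pK_j(x_j)$ and a window width $a>0$ put

$$f_n(x,a)=\frac{a^p}{n}\sum_{i=1}^nK(a(x-X_i)),\qquad I_n(a)=\int(f_n(x,a)-f(x))^2dx .$$

A *rule* is a positive Borel function $\hat a_n$ of the sample. Its risk is $U(\hat a_n)=EI_n(\hat a_n)$. For kernels of order $s$ write

$$\gamma=\frac1{2s+p},\qquad \rho=\frac s{2s+p}.$$

The asymptotically best nonrandom width is $a_n^0=\theta n^\gamma$, with $\theta$ depending on $f$. Its risk has exact order $n^{-2\rho}$.

Absava [1], extending a theorem of Nadaraya [2], replaced $\theta$ by an estimate and proved that

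$$U(\hat a_n)\sim U(a_n^0).\tag{1}$$

He assumed that the $K_j$ are $s$ times continuously differentiable and that $pK+x\cdot\nabla K$ has a monotone integrable majorant. His passage from $a_n^0$ to $\hat a_n$ uses only this regularity and the accuracy of the estimate of $\theta$. We determine how far such a passage can be carried.

The published results known to us on error rates for a width chosen from a continuum by the same sample all require regularity of the kernel. This may be differentiability [1], [2], a Hölder condition [3], [4], [5], or bounded variation or polynomial covering numbers [6], [7]. Without it there are consistency theorems with no rate [8, Ch. 6] and bounds for finite families of kernels [9].

We show that regularity of the kernel can be exchanged for stability of the rule. Suppose that the rule is accurate in the sense of (3) below and has Lipschitz constant $e^N$, where $n^{p\gamma}\le N\le\infty$. Suppose that the kernel has modulus of continuity $O((\log1/\delta)^{-\kappa})$, $0<\kappa<1/2$, in a weighted $L_2$ norm. Then, apart from a term $o(n^{-2\rho})$, the worst order of $U(\hat a_n)-U(a_n^0)$ is

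$$\frac{\min(N,n)^{1-2\kappa}}{n}.$$

With no continuity assumption the bound is $o(\min(N,n)/n)$, and this too cannot be improved. These statements follow from an upper bound (Theorem 1) and a lower bound (Theorem 2) for an individual kernel. The two bounds are the sum and the largest term of one series.

The loss comes from large values of the empirical characteristic function at exponentially high frequencies, a phenomenon studied by Csörgő and Totik [10]. Lemma 4 uses Riesz products and the second moment method in the manner of Salem and Zygmund [11]. The idea of bounding the effect of a data-dependent choice by the information it uses is familiar from adaptive data analysis [12]. A real-valued rule may carry infinitely much information, so in Lemma 3 we count it separately at each frequency.

**2.** We use the classes of [1]. Let $s\ge2$ be even. The class $H_s$ consists of the bounded even functions $\varphi$ on the line with $\int\varphi=1$ and $\int|t^s\varphi(t)|dt<\infty$ whose moments of orders $1,\dots,s-1$ vanish and whose moment of order $s$ does not. The class $W_s^{(p)}$ consists of the densities whose partial derivatives of order $s$ exist and are continuous, bounded and square integrable. Throughout, $K_j\in H_s$ and $f\in W_s^{(p)}$.

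We write $|x|$ for the maximum norm of a vector, $\|\cdot\|$ for the $L_2$ norm, and $\widehat\mu(u)=\int e^{iu\cdot x}\mu(dx)$. Positive constants $c,C$ may depend on $f$ and $K$, and $n$ is assumed large.

On every unit cube, $f$ differs by a bounded amount from its Taylor polynomial of degree $s-1$. This polynomial therefore has bounded $L_1$ norm on the cube, and hence bounded coefficients. Thus $f$ and $\nabla f$ are bounded. By Plancherel's theorem, also $\nabla f\in L_2$.

Put $\alpha_j=\int t^sK_j(t)dt$, $D=\sum_j\alpha_j\partial^s/\partial x_j^s$ and $\beta_b=Ef_n(\cdot,b)-f$. Since $|\widehat K(u)-1|\le C|u|^s$, dominated convergence for the Fourier transforms gives

$$b^s\beta_b\to Df/s!\quad\text{in }L_2\quad\text{as }b\to\infty.\tag{2}$$

Here $Df\neq0$, because $\widehat f$ does not vanish near the origin. As in [1], the optimal width is

$$a_n^0=\big(ln\|Df\|^2\big)^\gamma,\qquad l=\frac{2s}{p(s!)^2\|K\|^2}.$$

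From now on $a$ stands for $a_n^0$, so that $a^p/n\asymp n^{-2\rho}$.

We call a sequence of rules *accurate* if, for every $\delta>0$,

$$E\big[1+\hat a_n^p;\ |\hat a_n/a-1|>\delta\big]=o(n^{-2\rho}).\tag{3}$$

We say that a rule has *sensitivity at most $N$* if, for every $\sigma>0$, its values on any cube of side $\sigma$ in $R^{np}$ can be covered by at most $e^N$ intervals of length $\sigma$. This holds if the rule has Lipschitz constant at most $e^N-1$, and also if it takes at most $e^N$ values. The value $N=\infty$ imposes no restriction.

The basic example is the plug-in rule of [1]. Since $K$ need not be differentiable, we estimate $Df$ with an auxiliary infinitely differentiable, compactly supported density $\Phi$:

$$a_n^*=\big(ln(\|\Omega_n\|^2+d_n)\big)^\gamma,\qquad \Omega_n(x)=\frac{t_n^{s+p}}n\sum_{i=1}^n(D\Phi)(t_n(x-X_i)).\tag{4}$$

As in [1], $t_n\to\infty$, $t_n=o(n^{\gamma^2})$, $d_n\to0$ and $nd_n\ge c$.

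We have $E\Omega_n\to Df$ in $L_2$, and $\Omega_n$ is a mean of independent vectors of norm $Ct_n^{s+p/2}=o(n^{\gamma/2})$. By the bounded differences inequality, $P(|a_n^*/a-1|>\delta)\le\exp(-c_\delta n^{1-\gamma})$. Since $a_n^*\le n$, the rule is accurate.

Moreover, $\|\Omega_n\|$ has Lipschitz constant $Ct_n^{s+p/2+1}=o(n^\gamma)$ as a function of the sample. The derivative of $y\mapsto n^\gamma(y^2+d_n)^\gamma$ is at most $Cn^{1/2}$. Hence $a_n^*$ has Lipschitz constant at most $n$.

The first lemma shows that any loss comes from high frequencies. Put $Z_n=\widehat P_n-\widehat f$.

**Lemma 1.** *Let $\hat a_n$ be accurate. There are events $A_n\subset\{a/2\le\hat a_n\le2a\}$ with $P(A_n)\to1$, and numbers $r_n\to\infty$, $r_n\le n$, such that*

$$\tfrac12V_n-o(n^{-2\rho})\le U(\hat a_n)-U(a)\le2V_n+o(n^{-2\rho}),$$

*where*

$$V_n=(2\pi)^{-p}E\Big[\int_{|u|>r_na}|\widehat K(u/\hat a_n)Z_n(u)|^2du;\ A_n\Big].$$

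**Proof.** Choose $\delta_n\to0$ so slowly that (3) holds with $\delta=\delta_n$. Let $A_n=\{|\hat a_n/a-1|\le\delta_n\}$. Choose $r_n\to\infty$, $r_n\le n$, with $r_n^{p+2}\delta_n^2\to0$.

Since $I_n(b)\le2b^p\|K\|^2+2\|f\|^2$, we have $E[I_n(\hat a_n);A_n^c]=o(n^{-2\rho})$. Changing one observation changes $I_n(a)^{1/2}$ by at most $2a^{p/2}\|K\|/n$. The bounded differences inequality gives $EI_n(a)^2=O(n^{-4\rho})$, so also $E[I_n(a);A_n^c]=o(n^{-2\rho})$.

The Fourier transform of $f_n(\cdot,b)-f$ is

$$\Delta_b(u)=\widehat K(u/b)Z_n(u)+\widehat\beta_b(u).$$

Let $B=\{|u|\le r_na\}$. By (2), uniformly for $|b/a-1|\le\delta_n$,

$$\|\widehat\beta_b-\widehat\beta_a\|+\|\widehat\beta_b1_{B^c}\|=o(n^{-\rho}).\tag{5}$$

The function $\widehat K$ is Lipschitz, and $E|Z_n(u)|^2\le1/n$. Therefore

$$E\big[\|(\Delta_{\hat a_n}-\Delta_a)1_B\|^2;A_n\big]\le Cr_n^{p+2}\delta_n^2\frac{a^p}n+o(n^{-2\rho})=o(n^{-2\rho}),$$

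$$E\|\Delta_a1_{B^c}\|^2\le\frac{a^p}n\int_{|v|>r_n}|\widehat K(v)|^2dv+o(n^{-2\rho})=o(n^{-2\rho}).$$

It follows that

$$(2\pi)^{-p}E\big[\|\Delta_{\hat a_n}1_B\|^2;A_n\big]=U(a)+o(n^{-2\rho}).$$

On $B^c$ apply (5) and the inequalities $\frac12|x|^2-|y|^2\le|x+y|^2\le2|x|^2+2|y|^2$. □

We shall estimate $V_n$ on unit cubes of frequencies. Let $\Lambda(x)=\prod_j(1-|x_j|)_+$. Then $\widehat\Lambda\ge0$ everywhere and $\widehat\Lambda\ge c$ on $[0,1]^p$. For $z\in\mathbb Z^p$ and a finite signed measure $\mu$ put

$$
\begin{aligned}
q_z(\mu,b)&=(2\pi)^{-p}\int|\widehat\mu(bv)|^2\widehat\Lambda(v-z)dv\\
&=\iint\Lambda(b(x-y))e^{ibz\cdot(x-y)}\mu(dx)\mu(dy).
\end{aligned}\tag{6}
$$

By the first expression, $q_z^{1/2}$ is a seminorm in $\mu$. For $b\in[a/2,2a]$, only pairs with $|x-y|\le2/a$ contribute to the second expression. Hence, if $\mu$ has total variation at most 2,

$$|q_z(\mu,b)-q_z(\mu,b')|\le C(1+|z|)|b-b'|,\qquad b,b'\in[a/2,2a].\tag{7}$$

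Let $M=\max_i\#\{j:|X_i-X_j|\le2/a\}$. Since $f$ is bounded, $Ee^M\le en\exp(Cn/a^p)$. By Jensen's inequality,

$$EM\le Cn/a^p.\tag{8}$$

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent, with arbitrary distributions. Let $I\subset\{1,\dots,n\}$ and a finite set $\mathcal B\subset[a/2,2a]$ be nonrandom, and put $\mu=n^{-1}\sum_{i\in I}\delta_{X_i}$. Then, with an absolute constant $C$,*

$$E\max_{b\in\mathcal B}q_z(\mu-E\mu,b)\le Cn^{-2}\big(n+EM\log(2\#\mathcal B)\big).$$

**Proof.** Let $e_b(x)$ be the function $v\mapsto e^{ibv\cdot x}$. It is a unit vector in the space $\mathcal H=L_2((2\pi)^{-p}\widehat\Lambda(v-z)dv)$. By symmetrization and the comparison of Rademacher and Gaussian sums [13], the left side is at most

$$2\pi n^{-2}E\max_{b\in\mathcal B}\Big\|\sum_{i\in I}g_ie_b(X_i)\Big\|_{\mathcal H}^2,$$

where the $g_i$ are independent standard normal variables.

Fix the sample. By (6), the Gram matrix of the vectors $e_b(X_i)$ has at most $M$ nonzero entries in each row, each of modulus at most 1. Its operator norm is thus at most $M$. So the displayed norm is a $\sqrt M$-Lipschitz function of $(g_i)$, with mean at most $\sqrt n$. By Gaussian concentration [13], it exceeds $\sqrt n+\sqrt{2Mt}$ with probability at most $e^{-t}$. Sum over $\mathcal B$ and integrate in $t$. □

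Given $N_n\in[1,\infty]$, put

$$N_n'=\min(N_n,n),\qquad \ell_n(u)=\min\{N_n',\log(3+|u|)\}.$$

**Lemma 3.** *If $\hat a_n$ has sensitivity at most $N_n$, then, uniformly in $z\in\mathbb Z^p$,*

$$E\big[q_z(P_n-P,\hat a_n);\ a/2\le\hat a_n\le2a\big]\le\frac Cn\Big(1+\frac{\ell_n(z)}{a^p}\Big).$$

**Proof.** We prove the bound with each of $n$, $\log(3+|z|)$ and $N_n$ in place of $\ell_n(z)$. Throughout, $b\in[a/2,2a]$, and we use $\log n\le Ca^p$.

By (6), $q_z(P_n,b)\le M/n$ and $q_z(P,b)\le Ca^{-p}$. Together with (8), this gives the first bound.

For the second, apply Lemma 2 to a grid of mesh $1/(n(1+|z|))$ in $[a/2,2a]$, and use (7) and (8).

For the third we may assume $N_n<\infty$. We may also assume $|z|\ge n^3$, since otherwise the second bound suffices. Divide $R^p$ into cubes of side

$$\sigma=n/|z|\le n^{-2},$$

and condition on the cubes $Q_1,\dots,Q_n$ that contain $X_1,\dots,X_n$. The observations remain independent, with distributions $\nu_i=P(\cdot\mid Q_i)$. Put

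$$I=\{i:\sup_{Q_i}f\ge1/n\},\qquad\mu=\frac1n\sum_{i\in I}\delta_{X_i},\qquad\bar\mu=\frac1n\sum_{i\in I}\nu_i .$$

We estimate the four terms of

$$P_n-P=(\mu-\bar\mu)+\bar\mu+(P_n-\mu)-P .$$

The values of $\hat a_n$ on $Q_1\times\dots\times Q_n$ lie in at most $e^{N_n}$ intervals of length $\sigma$. Those in $[a/2,2a]$ therefore lie within $1/(n|z|)$ of a set $\mathcal B\subset[a/2,2a]$ with at most $(n^2+1)e^{N_n}$ points. This set depends only on the $Q_i$. Apply Lemma 2 conditionally, and then use (7) and (8):

$$E\big[q_z(\mu-\bar\mu,\hat a_n);\ a/2\le\hat a_n\le2a\big]\le\frac Cn\Big(1+\frac{N_n}{a^p}\Big).$$

Now let $i\in I$. Since $f$ is Lipschitz, the density of $\nu_i$ equals $\sigma^{-p}(1+O(n\sigma))$ on $Q_i$. For fixed $y$, the function $\Lambda(b(x-y))$ varies by $O(a\sigma)$ on $Q_i$. The Lebesgue mean of $e^{ibz\cdot x}$ over $Q_i$ is $O(1/(\sigma b|z|))$. All three error terms are $O(1/n)$, so (6) gives $q_z(\bar\mu,b)\le C/n$.

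Next,

$$\sup_bq_z(P_n-\mu,b)\le n^{-2}\#\{(i,j):|X_i-X_j|\le2/a,\ f(X_j)<1/n\}.$$

The expectation of the right side is at most $(1+(4/a)^p)/n$.

Finally, integration by parts in (6), in a coordinate $x_j$ with $|z_j|=|z|$, gives $q_z(P,b)\le C/|z|\le C/n$. The triangle inequality for $q_z^{1/2}$ completes the proof. □

Define

$$m_z=\sup_{u\in z+[0,1]^p}|\widehat K(u)|,\qquad S_n=\sum_{z\in\mathbb Z^p}m_z^2\ell_n(z),\qquad T_n=\max_{z\in\mathbb Z^p}m_z^2\ell_n(z).$$

Since $K_j\in H_s$, we have $\int(1+t^2)K_j^2(t)dt<\infty$. Thus $\widehat K_j$ and $\widehat K_j'$ belong to $L_2$. The inequality

$$\sup_{[k,k+1]}|\widehat K_j|^2\le2\int_k^{k+1}\big(|\widehat K_j|^2+|\widehat K_j'|^2\big)\tag{9}$$

and the product form of $K$ show that $\sum_zm_z^2<\infty$.

**Theorem 1.** *Let $f\in W_s^{(p)}$ and $K_j\in H_s$, $j=1,\dots,p$. If $\hat a_n$ is accurate and has sensitivity at most $N_n$, then*

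$$-o(n^{-2\rho})\le U(\hat a_n)-U(a_n^0)\le C\frac{S_n}n+o(n^{-2\rho}).$$

**Proof.** The left inequality follows from Lemma 1. For the right one, substitute $u=\hat a_nv$ in $V_n$ and split the integral over unit cubes. By (6) and Lemma 3,

$$
\begin{aligned}
V_n&\le Ca^p\sum_{|z|\ge r_n/2-1}m_z^2\,E[q_z(P_n-P,\hat a_n);A_n]\\
&\le C\frac{a^p}n\sum_{|z|\ge r_n/2-1}m_z^2+C\frac{S_n}n .
\end{aligned}
$$

The first term is $o(n^{-2\rho})$, and Lemma 1 applies again. □

We measure the regularity of the kernel by

$$\omega(\delta)^2=\max_j\sup_{|h|\le\delta}\int(1+t^2)\big(K_j(t+h)-K_j(t)\big)^2dt .$$

If the $K_j$ are Hölder continuous, or have compact support and bounded variation, then $\omega(\delta)=O(\delta^c)$ for some $c>0$.

**Corollary 1.** *Assume the conditions of Theorem 1, with $N_n\ge n^{p\gamma}$.*

*(a) We have $U(\hat a_n)-U(a_n^0)=o(N_n'/n)$. In particular, (1) holds for all $K_j\in H_s$ if $N_n=O(n^{p\gamma})$. This applies to the plug-in rule (4).*

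*(b) If $\omega(\delta)=O((\log1/\delta)^{-\kappa})$ with $0<\kappa<1/2$, then*

$$U(\hat a_n)-U(a_n^0)=O\big((N_n')^{1-2\kappa}/n\big)+o(n^{-2\rho}).$$

*The same is true with $o$ in place of both $O$'s. In particular, (1) holds for every accurate rule if $\omega(\delta)=o((\log1/\delta)^{-\rho})$.*

**Proof.** By dominated convergence, $S_n=o(N_n')$. Also $n^{-2\rho}\le N_n'/n$. This proves (a).

For $g\in L_2(R)$, averaging $|e^{ihu}-1|^2$ over $|h|\le1/r$ gives

$$\int_{|u|\ge r}|\widehat g|^2\le C\sup_{|h|\le1/r}\|g(\cdot+h)-g\|^2 .$$

Apply this to $K_j(t)$ and $tK_j(t)$, and use (9). We obtain

$$\sum_{|z|\ge r+1}m_z^2\le C\big(\omega(1/r)^2+r^{-2}\big).$$

Part (b) now follows from

$$S_n=\int_0^{N_n'}\sum_{\log(3+|z|)>y}m_z^2\,dy.\qquad\square$$

**3.** We turn to the lower bound. Put

$$\chi(x)=\int_{[-1/2,1/2]^p}e^{iv\cdot x}dv=\prod_j\frac{\sin(x_j/2)}{x_j/2}.$$

For a vector $w$ with $|w|=1$, put

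$$F(t)=\frac1n\sum_{i=1}^n\chi(X_i)\cos(t\,w\cdot X_i)=\operatorname{Re}\int_{[-1/2,1/2]^p}\widehat P_n(tw+v)dv.\tag{10}$$

Let $G_k(t)=E\chi^k(X_1)\cos(t\,w\cdot X_1)$, $k=1,2$. The functions $\chi,\nabla\chi,f,\nabla f$ are bounded and square integrable, so $\nabla(\chi^kf)\in L_1$. Integration by parts gives, uniformly in $w$,

$$|G_k(t)|\le C/|t|.\tag{11}$$

Also $c_0=G_2(0)$ lies in $(0,1]$, since $|\chi|\le1$ and $\chi\ne0$ almost everywhere.

**Lemma 4.** *Let $\log^2n\le L\le n$, and let $J\subset[e^{L/2},\infty)$ be a nonrandom closed interval of length $e^{L/2}$. Then, uniformly in $L$, $J$ and $w$,*

$$P\Big(\max_{t\in J}F(t)\ge c\sqrt{L/n}\Big)\ge1-Ce^{-cL}.$$

**Proof.** Let $\tau^2=L/(8n)$, and consider the nonnegative product

$$\Pi(t)=\prod_{i=1}^n\big(1+\tau\chi(X_i)\cos(t\,w\cdot X_i)\big).$$

For $t,t'\in J$, (11) gives $E\Pi(t)=1+O(ne^{-L/2})$. Moreover,

$$E\Pi(t)\Pi(t')=\Big(1+\tau G_1(t)+\tau G_1(t')+\frac{\tau^2}2\big(G_2(t+t')+G_2(t-t')\big)\Big)^n.$$

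This is always at most $Ce^{L/16}$. It equals $1+O(ne^{-L/4})$ when $|t-t'|\ge e^{L/4}$, and the remaining pairs form a fraction at most $2e^{-L/4}$ of $J^2$. Hence the mean of $\Pi$ over $J$ has variance at most $Ce^{-L/8}$. By Chebyshev's inequality, this mean is at least $1/2$ with probability at least $1-Ce^{-L/8}$.

Fix $t\in J$, and give the sample the distribution with density $\Pi(t)/E\Pi(t)$ relative to $P^n$. The observations are again independent and identically distributed. Each summand in (10) now has expectation

$$\frac{G_1(t)+\frac\tau2(c_0+G_2(2t))}{1+\tau G_1(t)}\ge\frac{c_0\tau}3 .$$

By Hoeffding's inequality,

$$E\big[\Pi(t);\ F(t)<c_0\tau/4\big]\le2e^{-cL}.$$

By Markov's inequality, the mean of $\Pi\,1\{F<c_0\tau/4\}$ over $J$ is less than $1/2$ with probability at least $1-4e^{-cL}$. When both statements about the means hold, $F(t)\ge c_0\tau/4$ for some $t\in J$. □

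**Theorem 2.** *Let $K_j\in H_s$, $j=1,\dots,p$, have compact support, and let $n^{p\gamma}\le N_n\le\infty$. There are rules $\tilde a_n$, not depending on $f$, with the following properties for large $n$.*

*(i) $|\tilde a_n-a_n^*|\le1/n$ for every sample. In particular, $\tilde a_n$ is accurate.*

*(ii) $\tilde a_n$ has Lipschitz constant at most $\frac12e^{N_n'}$. In particular, its sensitivity is at most $N_n$.*

*(iii) For every $f\in W_s^{(p)}$ with $\int|x|f(x)dx<\infty$ there is $c>0$ such that*

$$U(\tilde a_n)-U(a_n^0)\ge c\frac{T_n}n-o(n^{-2\rho}).$$

**Proof.** Let $u=u_n$ maximize $|\widehat K|^2\ell_n$ over $R^p$, and put $L=\ell_n(u)$. The maximum exists because $\widehat K$ vanishes at infinity and $\ell_n$ is bounded. For all $x,v$,

$$\ell_n(x)\le\ell_n(x+v)+\log(1+|v|)\le(1+|v|)\ell_n(x+v).$$

Consequently

$$T_n\le2|\widehat K(u)|^2L,\qquad|\widehat K(u+v)|\le(1+|v|)^{1/2}|\widehat K(u)|.\tag{12}$$

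Take an infinitely differentiable, compactly supported function $\zeta$ equal to 1 on the support of $K$. Then $\widehat K=(2\pi)^{-p}\widehat K*\widehat\zeta$. Differentiating this identity and using (12), we get $|\nabla\widehat K(u+v)|\le C|\widehat K(u)|$ for $|v|\le1$. Thus there is $c_1>0$, independent of $n$, such that

$$|\widehat K(u+v)|\ge\tfrac12|\widehat K(u)|,\qquad|v|\le c_1.\tag{13}$$

By Lemma 1, it suffices to construct rules satisfying (i), (ii) and

$$V_n\ge cT_n/n-o(n^{-2\rho}).$$

For those $n$ with $L<\log^2n$ we have $T_n/n=o(n^{-2\rho})$, and we take $\tilde a_n=a_n^*$. Assume from now on that $L\ge\log^2n$. Note that $|u|\ge e^L-3$, and take $w=u/|u|$ in (10).

Divide $R^{np}$ into the cubes of the two nested lattices with meshes

$$\sigma_1=n^{-3},\qquad\sigma_2=\sigma_1/\lceil|u|\rceil .$$

For a sample $x\in R^{np}$, let $b(x)$ be the value of $a_n^*$ at the centre of its $\sigma_1$-cube, rounded up to a multiple of $n^{-2}$. Then $|b-a_n^*|\le2n^{-2}$. Let $y(x)$ be the smallest maximizer over $[0,e^{L/2}]$ of

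$$y\mapsto F\big(b(x)|u|+y\big),$$

where $F$ is computed for the sample at the centre of the $\sigma_2$-cube containing $x$. The functions $b$ and $y$ are constant on the cubes of the first and second lattice respectively.

Put $\eta=n^{-2p-2}$. Let $\bar b(x)$ and $\bar y(x)$ be the averages of $b$ and $y$ over the cubes centred at $x$ with sides $\eta\sigma_1$ and $\eta\sigma_2$ respectively. Define

$$\tilde a_n=\bar b+\bar y/|u| .$$

Then $|\tilde a_n-a_n^*|\le3n^{-2}+2e^{-L/2}$, which proves (i).

If a function on $R^{np}$ is bounded by $B$, its moving average over cubes of side $h$ has Lipschitz constant at most $2npB/h$. Apply this to $b-a_n^*$ and to $y/|u|$. In the latter case the factor $1/|u|$ cancels the factor $\lceil|u|\rceil$ in $1/\sigma_2$. Since $a_n^*$ has Lipschitz constant at most $n$, the Lipschitz constant of $\tilde a_n$ is at most $n^Ce^{L/2}\le\frac12e^L$. This proves (ii).

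Now let $f$ have a finite mean. With probability tending to one, all $|X_i|\le n^2$. Since $f$ is bounded, the probability that some $X_i$ with $|X_i|\le n^2$ has a coordinate within $\eta\sigma_k$ of $\sigma_k\mathbb Z$, for $k=1$ or $2$, is at most $Cn^{2p+1}\eta=C/n$. So, with probability tending to one, $\bar b=b$, $\bar y=y$ and $1\le b\le n$ at the observed sample.

Apply Lemma 4 to each of the at most $n^3$ intervals

$$b|u|+[0,e^{L/2}],\qquad b\in n^{-2}\mathbb Z\cap[1,n].$$

Since $n^3e^{-cL}\to0$, its conclusion holds for all of them simultaneously with probability tending to one. On these intervals, moving the sample to the centre of its $\sigma_2$-cube changes $F(t)$ by at most $C(1+t)\sigma_2\le Cn^{-2}$. Therefore, with probability tending to one,

$$F(\tilde a_n|u|)\ge c\sqrt{L/n}.$$

Intersect this event with the event $A_n$ of Lemma 1. By (10), (11) and the Cauchy–Schwarz inequality,

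$$\int_{[-1/2,1/2]^p}|Z_n(\tilde a_nu+v)|^2dv\ge\big(F(\tilde a_n|u|)-G_1(\tilde a_n|u|)\big)^2\ge c\frac Ln .$$

The cube $\tilde a_nu+[-1/2,1/2]^p$ lies in the domain of integration in $V_n$, since $r_n\le n$ and $|u|\ge e^L-3$. On this cube, (13) gives $|\widehat K(\cdot/\tilde a_n)|\ge\frac12|\widehat K(u)|$. Taking expectations and using (12), we obtain

$$V_n\ge c|\widehat K(u)|^2L/n\ge cT_n/n.\qquad\square$$

It remains to exhibit kernels for which the two bounds meet.

**Corollary 2.** *Let $n^{p\gamma}\le N_n\le\infty$. In each case below there are continuous, compactly supported $K_1=\dots=K_p\in H_s$, nonnegative if $s=2$, for which the rules of Theorem 2 satisfy the stated inequality for every $f\in W_s^{(p)}$ with finite mean.*

*(a) For any prescribed positive sequence $\eta_n\to0$,*

$$U(\tilde a_n)-U(a_n^0)\ge\eta_nN_n'/n-o(n^{-2\rho}).$$

*(b) For any prescribed $\kappa\in(0,1/2)$, the $K_j$ have uniform modulus of continuity $O((\log1/\delta)^{-\kappa})$, the same bound holds for $\omega(\delta)$, and*

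$$U(\tilde a_n)-U(a_n^0)\ge c(N_n')^{1-2\kappa}/n-o(n^{-2\rho}).$$

**Proof.** Define $\psi$ and $\varphi$ by

$$\widehat\psi(u)=\Big(\frac{\sin(u/2)}{u/2}\Big)^{2s},\qquad\widehat\varphi=1-(1-\widehat\psi)^{s/2}.$$

The function $\varphi$ is a finite linear combination of convolution powers of the spline $\psi$. It is Lipschitz, has compact support, and belongs to $H_s$. For $s=2$ it equals $\psi\ge0$. Its Fourier transform has a zero of order $2s$ at each nonzero multiple of $2\pi$.

Let $\lambda_k=2^{2^k}$, $k\ge1$, and let $\varepsilon_k\ge0$, $\sum\varepsilon_k\le1$. Put

$$K_j(t)=\varphi(t)\Big(1+\sum_{k\ge1}\varepsilon_k\cos2\pi\lambda_kt\Big).\tag{14}$$

Because of the zeros of $\widehat\varphi$, the moments of $K_j$ of orders $0,\dots,s$ equal those of $\varphi$. For the same reason, $\widehat K_j(2\pi\lambda_k)=\varepsilon_k/2$. Thus $K_j\in H_s$. Evaluating $\widehat K$ at $(2\pi\lambda_k,0,\dots,0)$ gives

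$$T_n\ge cN_n'\max\{\varepsilon_k^2:2^k\ge N_n'\}.\tag{15}$$

For (a), choose $k_1<k_2<\dots$ such that $\eta_n^{1/4}\le2^{-i-1}$ whenever $n>2^{k_i}$. Put $\varepsilon_{k_i}=2^{-i}$, and let all other $\varepsilon_k$ be zero. For large $n$ the maximum in (15) is at least $\eta_n^{1/2}$, and Theorem 2 applies.

For (b), take $\varepsilon_k=(2^\kappa-1)2^{-\kappa k}$. Then (15) gives $T_n\ge c(N_n')^{1-2\kappa}$, and Theorem 2 applies again. If $\lambda_{m+1}^{-2}<\delta\le\lambda_m^{-2}$, a shift by at most $\delta$ changes the series in (14) by at most

$$2\pi\lambda_m\delta+2\sum_{k>m}\varepsilon_k=O(2^{-\kappa m})=O\big((\log1/\delta)^{-\kappa}\big).$$

Since $\varphi$ is Lipschitz with compact support, the assertions about both moduli follow. □

Note. The two corollaries give the following exact limits for (1).

- Relation (1) holds for all $f\in W_s^{(p)}$, all $K_j\in H_s$ and all accurate rules of sensitivity at most $N_n\ge n^{p\gamma}$ if and only if $N_n=O(n^{p/(2s+p)})$. Otherwise a suitable choice of $\eta_n$ in Corollary 2(a) gives $\limsup U(\tilde a_n)/U(a_n^0)=\infty$.
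- For accurate rules of unrestricted sensitivity, $\omega(\delta)=o((\log1/\delta)^{-s/(2s+p)})$ suffices. With $O$ in place of $o$, Corollary 2(b) gives $\liminf U(\tilde a_n)/U(a_n^0)>1$.
- For a merely continuous kernel, changing the plug-in width by at most $1/n$ can make the risk tend to zero arbitrarily slowly, although the unchanged rule is asymptotically optimal.

For $p=1$, $s=2$, the critical Lipschitz constant is $\exp O(n^{1/5})$ and the critical logarithmic exponent is $2/5$. These limits are sharp over the stated classes of kernels. For an individual compactly supported kernel, Theorems 1 and 2 leave the gap between $T_n$ and $S_n$.
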